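# Time Oblivious Sampling with One Unobserved Party

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sampler is time oblivious if its running time is independent of its output. On a single machine with fair coins this is a severe restriction. Only finite rational distributions can be sampled, and hiding the input as well may take exponential time. We study exact sampling by k parties, where the adversary sees the duration of the protocol and everything about some of the parties, but not the local computation of the others.

(1) Every efficiently implementable, rapidly mixing Markov chain with rational transitions and at most exponentially small stationary probabilities can be sampled *exactly* by a polynomial size circuit that takes one seed from each party. Seeds are drawn in expected polynomial time before the chain is known, and one honest, unobserved seed suffices. The duration of the protocol is fixed, so it hides both the sample and the chain. This answers, in the distributed setting, a question of Ben Dov, David, Naor and Tzalik.

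(2) We characterize the finitely supported joint distributions that can be sampled with perfect passive security when the duration is public. They are those whose cross ratios are algebraic numbers, for every corruption threshold from 1 to k − 1.

(3) For a constant number of parties without an honest majority, we determine up to a constant factor how many bits must be exchanged with an ideal referee to sample a secret value in fixed time.

**Keywords and phrases** Timing attacks, exact sampling, secure computation, Markov chains

## 1 Introduction

Secret random values, such as keys or the noise of a differentially private mechanism, are often generated jointly by several parties so that none of them learns the result [6]. Secure computation hides the contents of the messages, but an observer can still tell how long the protocol ran. If the sampler works longer on some outputs or inputs than on others, the secret leaks.

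Truncating the sampler reduces this leakage at the price of a small error. This work asks what can be done with *no* error and *no* leakage.

### 1.1 A Brief History of Exact and Secret Sampling

Ben Dov, David, Naor and Tzalik [2] call an algorithm *time oblivious* if the number of fair coins it reads is independent of its output. They prove that such an algorithm exists exactly for rational distributions of finite support. It needs log q + Θ(1) coins in expectation, where q is the least common denominator of the probabilities. They also prove that sampling a satisfying assignment of a DNF formula on n variables takes Ω(2ⁿ) coins if the time must hide the formula too.

They leave two questions. The second, on differential privacy, was answered for a wide class of mechanisms by Ratliff and Vadhan [18]. The first asks whether Markov chain samplers can be made time oblivious efficiently, with exactly the same output distribution.

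Earlier answers apply to special cases. Fill's interruptible algorithm [8] handles monotone chains, and the rejection sampler of Jerrum, Valiant and Vazirani [13] needs a deterministic approximate counter. Göbel, Liu, Manurangsi and Pappik [9] turn rapidly mixing chains into exact samplers with polynomial expected time, by running an exponential time correction with tiny probability. Their running time reveals whether the correction was made.

Secret sampling by several parties goes back to jointly controlled lotteries [1] and to Yao [21]. Kopp and Wiltshire-Gordon [15] settled the case where each of k parties submits one value from a finite set, and the resulting coin must be hidden from every t of them. The attainable biases are the algebraic numbers if 0 < t < k/2, and the rational numbers if k/2 ≤ t < k. Goyal, Narayanan and Prabhakaran [11] showed that perfectly secure tossing of two coins that disagree with probability p takes Ω(log 1/p) oblivious transfers.

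### 1.2 What Leaks in a Distributed Implementation

It is left unclear in [2, Section 1.2] whether splitting a computation among parties helps against timing attacks. It cannot help if the adversary counts the coin tosses of all parties, since the whole system is then a single machine.

We let the adversary see the duration of the protocol and the entire state of up to k − 1 parties, including their local running times. The local computation of the remaining parties is not observed. In our Markov chain sampler, the only step that must go unobserved is the generation of one seed by one party. This step does not depend on the input and can be done in advance. Nobody needs to know which party is the unobserved one.

### 1.3 Our Contributions and Technical Overview

Our main result, in Section 3, answers the Markov chain question in this setting. A *robust k-seed sampler* is a deterministic circuit C(z, r₁, …, r_k) together with a distribution on seeds. If any one r_j is drawn from this distribution, then the output has exactly the target distribution for input z, whatever the other strings are.

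▶ **Theorem 3.5.** *Suppose that each legal z ∈ {0,1}^m specifies an irreducible Markov chain on a subset of {0,1}^m, and a start state. Suppose that a step takes polynomial time using coins with rational biases, that the mixing time is poly(m), and that all stationary probabilities are at least 2^{−poly(m)}. Then for every k ≥ 1 the stationary distributions have a robust k-seed sampler. The circuit is constructed in time poly(m,k), and a seed is drawn from fair coins in expected time poly(m,k).*

The chain need not be reversible or self-reducible, and no formula for its stationary weights is needed. Evaluating C by a standard protocol gives perfect security with a fixed, polynomial amount of communication. In particular, the exponential cost of hiding a DNF formula disappears (Corollary 3.9). On a single observed machine, some chains covered by the theorem need exponential time (Observation 3.1).

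The result extends beyond Markov chains (Theorem 3.4). If the cost of drawing seeds is ignored, we determine exactly which approximately samplable families have such circuits with passive security (Theorem 3.6).

From [9] we take the idea of a rare, expensive correction. The difficulty is that no party may know the effect of the correction, no party is trusted to compute it, and its exact value can have exponentially many digits. We first write any such number as the mean of a small integer table, in a way that survives fixing the inputs of all parties but one. We then let the circuit read this table with an error that is a *product* of k errors, one for each party. An honest party's error has mean zero, and therefore so does the product.

In Section 2 we ask what can be sampled at all.

▶ **Theorem 2.3.** *Let 1 ≤ t < k. A finitely supported joint distribution has a t-private time oblivious protocol if and only if all its cross ratios are algebraic.*

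For a single secret value, the condition is finite support and algebraic probabilities (Corollary 2.4). So the threshold at k/2 in [15] comes from insisting on fixed time. With a random duration that leaks nothing, one honest party is as good as an honest majority. Necessity is proved by applying a derivation of the field ℝ to the probability of a transcript. Sufficiency uses the trace of a number field.

Finally, the counterpart of the log q bound of [2] depends on q only through log log q.

▶ **Theorem 2.10.** *Fix k and t with k/2 ≤ t < k. Let 𝒟 be a finite rational distribution that is not a point mass, with least common denominator q and least positive probability p_min. The least duration of a fixed time t-private protocol that secretly samples 𝒟 is Θ(log(1/p_min) + log log q).*

## 2 Distributed Time Oblivious Sampling: Definitions and Characterization

### 2.1 Preliminaries, Notation and Definitions

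Logarithms are in base 2. There are k ≥ 2 parties and an ideal *referee*. Party j has a private tape R_j. The tapes are independent and otherwise arbitrary, so a party may toss coins of any real bias.

In each round every party sends the referee one bit, determined by its tape and the bits it has received. The referee tosses a fair coin, sends each party one bit, and decides whether to stop. Its actions are arbitrary functions of what it has seen. The number of rounds T is the *duration*, and it must be finite almost surely. The protocol has *fixed time* if T is constant.

At the end the referee holds a hidden output X₀, and party j computes an output X_j from its tape and received bits. Write X = (X₀, …, X_k), and X_S = (X_j)_{j∈S} for S ⊆ {1, …, k}. The *view* of S consists of T together with the tapes and received bits of its members.

▶ **Definition 2.1.** *A protocol is a **t-private time oblivious protocol** for μ if X has distribution μ and, for every S with |S| ≤ t, the view of S is conditionally independent of X given X_S. It **secretly samples** 𝒟 if X₀ has distribution 𝒟 and X₁, …, X_k are constant.*

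For S = ∅ this says that T and X are independent, as in [2]. For nonempty S it is perfect security against passive adversaries.

The referee can act as private channels or as oblivious transfer (OT). Our impossibility results therefore cover protocols in those models with bounded traffic per round. In our constructions the referee only evaluates fixed Boolean circuits. It can be replaced, with perfect passive security and with X₀ left in shared form, by the protocol of [3] when t < k/2, or by the protocol of [10] over ideal OT when t < k.

The *transcript* V_j consists of the bits that party j sent and received, and its output. For transcripts v = (v₁, …, v_k) of τ rounds, independence of the tapes gives

$$\mathbb P[V=v,\ X_0=x_0]=c(v,x_0)\prod_{j=1}^k a_j(v_j). \tag{1}$$

Here a_j(v_j) is the probability that party j acts as in v_j when fed the received bits of v_j. The factor c(v,x₀) is the corresponding probability for the referee, and it is a multiple of 2^{−τ}.

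### 2.2 Characterization of the Samplable Distributions

A party can toss a transcendental coin for itself. The arithmetic restriction should therefore concern only the part of μ that is unchanged when parties reweight their own outputs.

▶ **Definition 2.2.** *Let μ have finite support. A real vector e indexed by supp(μ) is **balanced** if ∑_{x : x_j = u} e(x) = 0 for every j ∈ {1, …, k} and every value u. A **cross ratio** of μ is a number ∏ₓ μ(x)^{e(x)}, where e is a balanced integer vector.*

For example, if two parties receive fair bits that disagree with probability p, then (p/(1−p))² is a cross ratio.

▶ **Theorem 2.3.** *Let 1 ≤ t < k. A finitely supported joint distribution has a t-private time oblivious protocol if and only if all its cross ratios are algebraic.*

▶ **Corollary 2.4.** *Let 1 ≤ t < k. A discrete distribution can be secretly sampled by a t-private time oblivious protocol if and only if it has finite support and algebraic probabilities.*

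We prove the two directions separately, beginning with necessity.

▶ **Lemma 2.5.** *If a finitely supported μ has a 1-private time oblivious protocol, then its cross ratios are algebraic.*

**Proof.** A *derivation* is a ℚ-linear map ∂ : ℝ → ℝ with ∂(ab) = a∂b + b∂a. It vanishes on ℚ. For every transcendental α there is a derivation with ∂α ≠ 0 [16, Chapter VIII, §5]. So it suffices to show that every derivation ∂ vanishes on every cross ratio.

Choose τ such that M(x) = ℙ[X = x, T ≤ τ] is positive on all of supp(μ). Privacy against party j gives

$$\mathbb P[V_j=v_j,X=x]=\mu(x)\,\mathbb P[V_j=v_j\mid X_j=x_j],\qquad M(x)=\mu(x)\,\mathbb P[T\le\tau\mid X_j=x_j]. \tag{2}$$

The number M(x) is a finite sum of nonzero terms of the form (1). Apply the product rule to each term, using ∂c = 0:

$$\partial M(x)=\sum_{j=1}^k\ \sum_{v_j}\frac{\partial a_j(v_j)}{a_j(v_j)}\ \mathbb P[V_j=v_j,\ X=x].$$

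The inner sum is over transcripts of at most τ rounds with output x_j and a_j(v_j) > 0. Divide by M(x) and use (2). The factor μ(x) cancels in the j-th summand, leaving a function of x_j alone. Thus

$$\frac{\partial M(x)}{M(x)}=\sum_{j=1}^k\varphi_j(x_j)$$

for some functions φ_j.

Let e be a balanced integer vector and α its cross ratio. Since M(x)/μ(x) depends only on x₁, we have α = ∏ₓ M(x)^{e(x)}. Hence ∂α/α = ∑_j ∑ₓ e(x)φ_j(x_j) = 0. ◀

For the other direction, let K ⊂ ℝ be a number field. The trace Tr(γ) = ∑_σ σ(γ), summed over the embeddings σ : K → ℂ, is rational for all γ ∈ K. We look for a random element that makes the trace behave, on average, like the identity embedding.

▶ **Lemma 2.6.** *For every η > 0 there is a finitely supported random β ∈ K such that, for every embedding σ, we have 𝔼σ(β) = 𝟙[σ = id] and always |σ(β) − 𝟙[σ = id]| ≤ η. In particular, 𝔼 Tr(γβ) = γ for every γ ∈ K.*

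**Proof.** Let ω₁, …, ω_d be a basis of K over ℚ, and let ω₁\*, …, ω_d\* be the dual basis for the trace form. Duality says that the square matrices (σ(ω_i))_{i,σ} and (σ(ω_i\*))_{σ,i} are inverses. Multiplying them in the other order gives

$$\sum_i \omega_i\,\sigma(\omega_i^*)=\mathbb 1[\sigma=\mathrm{id}].$$

Round each real number ω_i at random to an adjacent multiple u_i of 1/N, so that 𝔼u_i = ω_i. Put β = ∑ u_i ω_i\*. The u_i are rational, so σ(β) = ∑ u_i σ(ω_i\*). This has the required mean, and it is within η of that mean when N is large. ◀

▶ **Lemma 2.7.** *Every finite distribution with algebraic probabilities (pₓ) can be secretly sampled by a (k−1)-private time oblivious protocol.*

**Proof.** Assume all pₓ are positive and let K be the field they generate. For β₁, …, β_k in the support given by Lemma 2.6, put

$$P_x=\tfrac12\operatorname{Tr}(p_x\beta_1\cdots\beta_k)\in\mathbb Q .$$

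As η → 0 these numbers tend uniformly to pₓ/2. Fix η such that they are always positive and have sum in [1/4, 1]. Let N′ be a common denominator of their finitely many possible values.

**Algorithm 1** SecretSample(p)

```
repeat
    each party j sends a fresh β_j and a uniform residue modulo N′
    the referee adds the residues and uses the sum to select
        each x with probability P_x, and "fail" otherwise
    the referee announces whether the trial failed
until some x is selected
X_0 ← x
```

Fix the messages of all parties except j in one trial. The sum of the residues is uniform and independent of β_j. By Lemma 2.6, x is selected with probability

$$\mathbb E_{\beta_j}P_x=p_x\cdot\tfrac12\prod_{i\ne j}\beta_i .$$

The second factor does not depend on x. So, given these messages and the success of the trial, the output has distribution (pₓ). The trials are independent, which proves privacy. ◀

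▶ **Example 2.8.** Let φ be the golden ratio. Two parties each send a bit, with odds φ : 1 in favor of 0, and the referee tosses a coin. On heads it outputs 0 if the bits are equal. On tails it outputs 1 unless both bits are 1. In all other cases the parties try again.

Given that one party's bit is 0, the odds of output 1 are (φ+1) : φ. Given that it is 1, they are φ : 1. These are equal, so the protocol secretly samples a coin of bias 1/φ. No fixed time protocol for two parties can do so (Lemma 2.12).

**Proof of Theorem 2.3.** Necessity is Lemma 2.5. Suppose that the cross ratios of μ are algebraic.

Let Π be the orthogonal projection onto the space of balanced vectors. This space is defined by rational equations, so Π is a rational matrix with balanced rows. Define ν by ln ν = Π ln μ. Each ν(x) is a rational power of a cross ratio, and hence is algebraic. The vector ln μ − ln ν is orthogonal to all balanced vectors, so it has the form ∑_j f_j(x_j). After rescaling, we obtain

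$$\mu(x)\ \propto\ \nu(x)\prod_{j=1}^k\lambda_j(x_j),$$

where ν is a distribution with algebraic probabilities and 0 < λ_j ≤ 1.

In one attempt, the parties secretly sample Z from ν by Lemma 2.7. The referee gives Z_j to party j, which accepts with probability λ_j(Z_j). The referee announces whether everyone accepted. If so, the output is X = Z. Otherwise a new attempt starts. The output has distribution μ.

Fix a coalition S with |S| < k. Its view of the secret sampling is independent of Z. The probability that an attempt succeeds with Z = x, and that the view of S lies in a given set, is therefore ν(x)∏_{j∉S}λ_j(x_j) times a function of that set and x_S. This is μ(x) times another such function, as privacy requires. The failed attempts, and their number, are independent of the successful one. ◀

**Proof of Corollary 2.4.** Sufficiency is Lemma 2.7. For necessity, choose τ with ℙ[T = τ] > 0. The referee has finitely many executions of τ rounds and T is independent of X₀, so the support is finite. Every ratio pₓ/p_y is a cross ratio, and so is algebraic by Lemma 2.5. The probabilities sum to 1, so they are algebraic too. ◀

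The theorem also limits the perfect emulation of a trusted curator. Suppose parties 1 and 2 hold bits z₁ and z₂. The *geometric mechanism* gives everyone z₁ + z₂ + Z, clamped to {0,1,2}, where ℙ[Z = i] ∝ e^{−ε|i|} for i ∈ ℤ. A protocol for it is t-private if, given all inputs and the output, the distribution of the view of any t parties depends only on their own inputs and the output.

▶ **Corollary 2.9.** *For 1 ≤ t < k and ε > 0, the geometric mechanism has a t-private protocol if and only if e^ε is algebraic. In particular, it has none when ε is rational.*

The proof is in Appendix A.

### 2.3 Communication Efficiency

▶ **Theorem 2.10.** *Fix k and t with k/2 ≤ t < k. Let 𝒟 be a finite rational distribution that is not a point mass, with least common denominator q and least positive probability p_min. The least duration of a fixed time t-private protocol that secretly samples 𝒟 is Θ(log(1/p_min) + log log q).*

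The usual protocol adds uniform residues modulo q. We replace each residue by a die with about log q faces.

For a positive integer Q, the *Q-die* is J = ⌊log(Q/u)⌋, where u is uniform in {1, …, Q}. It takes values in {0, …, L}, where L = ⌊log Q⌋, and

$$\mathbb P[J\ge i]=\lfloor Q/2^i\rfloor/Q .$$

▶ **Lemma 2.11.** *Let Q ≥ 2 and Qρ ∈ ℤ. There is a function F_ρ : {0, …, L}^k → ℤ with |F_ρ − ρ| ≤ (2L)^k such that, when any one argument is a Q-die and the others are fixed, the mean of F_ρ is ρ.*

**Proof.** Let Q_i be the i-th binary digit of Q, and let c_i(J) = 𝟙[J ≥ i]. For 0 ≤ i < L put

$$\xi_i=c_i-2c_{i+1}-Q_i\,c_L .$$

We have 𝔼c_L = 1/Q and ⌊Q/2^i⌋ − 2⌊Q/2^{i+1}⌋ = Q_i, so 𝔼ξ_i = 0. Also |ξ_i| ≤ 2. The following sum telescopes:

$$\sum_{i<L}2^i\xi_i=1-2^Lc_L-(Q-2^L)c_L=1-Qc_L .$$

Writing {·} for the fractional part, define

$$F_\rho(J_1,\dots,J_k)=\rho-\sum_{0\le i_1,\dots,i_k<L}\big\{\rho\,2^{i_1+\dots+i_k}\big\}\prod_{j=1}^k\xi_{i_j}(J_j). \tag{3}$$

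The sum has absolute value at most (2L)^k, and it has mean zero in each argument. The ξ_i are integers, so removing the braces changes (3) by an integer. After removing them, the right side equals

$$\rho\Big(1-\prod_{j}\big(1-Qc_L(J_j)\big)\Big).$$

This is an integer multiple of Qρ. Hence F_ρ is an integer. ◀

▶ **Lemma 2.12.** *Suppose that a t-private protocol with t ≥ k/2 secretly samples 𝒟 in exactly τ rounds. Then 𝒟 is rational, log(1/p_min) ≤ (2k+1)τ, and log q ≤ 2^{O(kτ)}.*

The proof, which makes the rationality statement of [15] quantitative, is in Appendix A.

**Proof of Theorem 2.10.** The lower bound is Lemma 2.12. For the upper bound, each party sends a q-die. Let G be the least integer with 2^G ≥ (2L)^k/p_min², and fix a point x\* of the support. For every other point x of the support let nₓ = F_{2^G pₓ}(J₁, …, J_k). Choose n_{x\*} so that the total is 2^G.

The support has at most 1/p_min points, so for every x

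$$|n_x-2^Gp_x|\le(2L)^k/p_{\min}\le 2^Gp_{\min}.$$

Thus all nₓ are nonnegative integers. The referee uses G coins to output x with probability nₓ/2^G. Given all dice but one, this probability has mean pₓ, so the protocol is (k−1)-private. Its duration is at most ⌈log(L+1)⌉ + G. ◀

## 3 Markov Chains and Hiding the Input

Section 2 placed no limit on the computation of the referee. We now require it to be a small circuit, even when the distribution has exponentially large support and depends on a secret input. First we note what goes wrong on one machine.

▶ **Observation 3.1.** *There is a chain on N = 2ⁿ states, with steps computable in time O(n), constant mixing time and stationary probabilities at least 1/(2N), whose stationary distribution requires at least N − 1 coins in the single machine model of [2].*

**Proof.** From x ∈ {0, …, N−1}, move to x + 1 mod N with probability 1/2, to 0 with probability 1/4, and to a uniform state with probability 1/4. Each step forgets the current state with probability 1/2. The stationary distribution is

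$$\pi(x)=\frac1{2N}+\frac{2^{N-x-2}}{2^N-1},$$

so 2^N − 1 divides q. By [2, Lemma 2.6], a time oblivious algorithm reads at least log q coins. ◀

### 3.1 Definitions and Main Theorems

A *family* assigns a distribution 𝒟_z on {0,1}^m to every z in some set of *legal* inputs in {0,1}^m, for each m. Inputs and outputs of different lengths are padded.

▶ **Definition 3.2.** *A **private k-seed sampler** for a family consists, for each m, of a deterministic circuit C(z, r₁, …, r_k) and a distribution 𝒮 on seeds that does not depend on z. For every legal z, every j, and all fixed r_i ∈ supp(𝒮) with i ≠ j, the output for r_j ∼ 𝒮 must have distribution exactly 𝒟_z. The sampler is **robust** if this holds for arbitrary fixed strings r_i.*

Suppose that the parties hold z in shared form, draw their seeds, and securely evaluate C. The communication pattern depends only on m and k. Given z, the output is independent of any k − 1 seeds. So a private sampler gives perfect passive security for t < k/2 by [3], and for t < k over ideal OT by [10]. A robust sampler also gives perfect active security for t < k/3 by [3], because substituting seeds has no effect on the output distribution.

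▶ **Definition 3.3.** *A family is **approximately samplable** if there is a fair coin algorithm 𝒜(z,κ), with worst case time poly(m,κ), such that for legal z its output always lies in supp(𝒟_z) and its output distribution 𝒜_{z,κ} satisfies*

$$|\mathcal A_{z,\kappa}(y)-\mathcal D_z(y)|\le2^{-\kappa}\quad\text{for all }y.$$

*It is also **space computable** if a deterministic machine with work space poly(m + log κ) prints, on every input (z,y,κ), two fractions that for legal z equal 𝒟_z(y) and 𝒜_{z,κ}(y).*

The printed fractions may be exponentially long.

▶ **Theorem 3.4.** *Let a family be approximately samplable and space computable, with all positive probabilities at least 2^{−poly(m)}. Then for every k ≥ 1 it has a robust k-seed sampler. The circuit is constructed in time poly(m,k), and a seed is drawn from fair coins in expected time poly(m,k).*

▶ **Theorem 3.5.** *Suppose that each legal z ∈ {0,1}^m specifies an irreducible Markov chain on a subset of {0,1}^m, and a start state. Suppose that a step takes polynomial time using coins with rational biases, that the mixing time is poly(m), and that all stationary probabilities are at least 2^{−poly(m)}. Then the conclusion of Theorem 3.4 holds for the stationary distributions.*

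Here the start state is computed from z in polynomial time. One algorithm performs a step from z and the current state, computing the biases as fractions as it goes.

If seeds may be hard to draw, then no computability assumption is needed for passive security, and the remaining conditions are exact.

▶ **Theorem 3.6.** *Fix k ≥ 2. An approximately samplable family has private k-seed samplers of size poly(m) if and only if every 𝒟_z is rational, with p_min ≥ 2^{−poly(m)} and log q ≤ 2^{poly(m)}.*

We use a standard fact about space. Sums and products of lists of integers, division with remainder, determinants, and matrix powers with unary exponents have logspace uniform circuits of polylogarithmic depth [4, 12]. They can therefore be computed in work space polylogarithmic in the input length [5]. The same holds for a constant number of such stages in sequence, since intermediate bits can be recomputed when needed.

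### 3.2 Reading a Large Table with a Small Circuit

Let Φ : {0,1}^ℓ → ℤ be a table. A *lookup* for Φ is an integer valued function g(w, θ₁, …, θ_k), together with a distribution on *hints* θ, such that

$$\mathbb E_{\theta_j}\,g(w,\theta_1,\dots,\theta_k)=\Phi(w)\quad\text{for all } w\text{ and }j .$$

The lookup is *private* if this holds whenever the other hints lie in the support of the distribution. It is *robust* if this holds for all values of the other hints. Its *range* is the maximum of |g|.

▶ **Lemma 3.7.** *If |Φ| ≤ 2^u, then Φ has a private lookup with range at most 2^{u+kℓ} and circuit size poly(k,ℓ,u).*

**Proof.** A hint is a pair (w_j, Φ(w_j)) with w_j uniform. Put

$$g=\Phi(w)\Big(1-\prod_{j=1}^k\big(1-2^\ell\,\mathbb 1[w_j=w]\big)\Big).$$

The j-th factor of the product has mean zero. If no w_j equals w, then g = 0. Otherwise the circuit reads Φ(w) from a hint. ◀

This lookup trusts the values in the hints. To remove that trust, we write Φ as the solution of a linear system whose coefficients the circuit can compute itself, and multiply residuals instead.

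Products of errors appear in doubly robust estimation [19] and in Schulz's iteration for matrix inversion [20]. Refereed games [7] also use one honest party among several to establish the result of a long computation. Here each party sends a single message, chosen without knowing w.

▶ **Lemma 3.8.** *Suppose that a fixed Turing machine computes Φ in space s, counting its input, parameters and output. Then Φ has a robust lookup with range 2^{O(ks)}. The function g is computed in time poly(k,s), and a hint is drawn from fair coins in expected time poly(s).*

**Proof.** Add a step counter to the machine, and encode configurations by strings of n = O(s) bits. Let N be the 2ⁿ × 2ⁿ matrix with N(c,c′) = 1 if c′ is the successor of c, and 0 otherwise. Halting configurations, malformed strings and configurations with a full counter have no successor.

The counter makes N nilpotent. So Γ = (I − N)^{−1} = ∑_i N^i exists, and Γ(c,c′) is the indicator that the run from c visits c′. Let e_w be the unit vector of the initial configuration on input w. Let o(c) be the output in c if c is halting, and 0 otherwise. Then

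$$\Phi(w)=e_w^{\mathsf T}\,\Gamma\,o .$$

*Hints.* With probability 2^{−n}, choose a uniform pair (c,c′) and run the machine from c. If the run visits c′, the hint is (c,c′). In all other cases the hint is ⊥. A run has at most 2ⁿ steps, so the expected time is poly(s). Encode hints by a flag bit and 2n further bits, so that every string of that length is a pair or ⊥.

Let H_j be the zero matrix if θ_j = ⊥. If θ_j = (c,c′), let H_j have the single nonzero entry H_j(c,c′) = 2^{3n}. Put E_j = I − (I − N)H_j. For an honestly drawn hint, 𝔼H_j = Γ, and so 𝔼E_j = 0.

*The lookup.* Define

$$g=\sum_{j=1}^k e_w^{\mathsf T}\,H_j\,E_{j+1}\cdots E_k\;o .$$

Since H_j = Γ(I − E_j) for all hints, honest or not, the sum telescopes:

$$g=\Phi(w)-e_w^{\mathsf T}\,\Gamma\,E_1E_2\cdots E_k\;o .$$

The last term is linear in each E_j. Its mean over one honest hint is therefore zero, whatever the other hints are.

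*Cost.* Evaluate each summand in the definition of g from left to right, storing row vectors as lists of nonzero entries. Multiplying by N only requires computing successors. Multiplying by E_j adds at most one nonzero entry and increases the ℓ₁ norm by a factor of at most 2^{3n+2}. Since |o(c)| ≤ 2ⁿ, we get |g| ≤ k·2^{k(3n+2)+n}, and the evaluation takes time poly(k,s). ◀

### 3.3 The Exact Sampler

The sampler draws two approximate samples and chooses between them with a very slightly biased coin. A lookup supplies the bias. Its range is exponentially large, but the logarithm of the range grows only polylogarithmically with κ, while the required bias shrinks like 2^{−κ}. So a polynomial κ suffices.

**Proof of Theorems 3.4 and 3.6.** For necessity in Theorem 3.6, fix z and let the parties send their seeds to a referee who evaluates C. This is a (k−1)-private protocol of fixed duration poly(m), so Lemma 2.12 applies.

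We give the two constructions together. The *robust case* is Theorem 3.4, and the *private case* is the sufficiency part of Theorem 3.6.

*Step 1: the correction.* Let b = poly(m) be such that all positive probabilities are at least 2^{−b}. Let κ ≥ b + 2 be a parameter, to be fixed in Step 3, and put G = κ − b − 2. For legal z and y ∈ supp(𝒟_z), define

$$h_z(y)=\frac{\mathcal D_z(y)}{\mathcal A_{z,\kappa}(y)}-1 .$$

Since 𝒜_{z,κ}(y) ≥ 2^{−b−1}, we have |h_z(y)| ≤ 2^{b+1−κ} = 2^{−G−1}. The two distributions have the same support, so

$$\sum_y\mathcal A_{z,\kappa}(y)\,h_z(y)=0. \tag{4}$$

Extend h to all pairs (z,y) as follows. In the private case, use 0. In the robust case, apply the formula to the printed fractions, and use 0 whenever the result is undefined or exceeds 2^{−G−1} in absolute value. This agrees with the definition above and requires no test of legality.

*Step 2: the table.* Let Q′ be the product of the positive denominators, not necessarily reduced, of all 2^{2m} numbers h_z(y). There is an integer a = poly(m + log κ), with a ≥ m, such that log Q′ ≤ 2^a.

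In the private case this follows from the bound on q, because 𝒜 uses poly(m,κ) coins. In the robust case it follows because the printing machine halts within 2^{poly(m+log κ)} steps. In that case we also take a large enough that computing Q′ and rolling a Q′-die takes expected time at most 2^a.

Put Q = 2^a Q′. Then L = ⌊log Q⌋ < 2^{a+1}, so a Q-die fits in a + 1 bits. The table reads values above L as L. For an address w = (z, y, y′, J₁, …, J_k), of length ℓ = 3m + k(a+1), define

$$\Phi(w)=F_\rho(J_1,\dots,J_k),\qquad\text{where }\rho=2^G\big(h_z(y)-h_z(y')\big).$$

We have Qρ ∈ ℤ and |ρ| ≤ 1. By Lemma 2.11, Φ is integer valued and |Φ| ≤ 1 + (2L)^k ≤ 2^{k(a+2)}.

*Step 3: the lookup and the choice of κ.* In the private case, take the lookup g from Lemma 3.7.

In the robust case, formula (3) computes Φ from the printed fractions by a constant number of stages of integer arithmetic, on data of length 2^{poly(m,k,log κ)}. So Φ is computable in space poly(m,k,log κ), and we take g from Lemma 3.8.

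In both cases the range is at most 2^{P(m,k,log κ)} for a fixed polynomial P. Let κ be the least power of two with κ ≥ b + 2 + P(m,k,log κ). Then κ = poly(m,k) and |g| ≤ 2^G.

*Step 4: the circuit.* A seed r_j has three independent parts: a uniform bit string U_j, a Q-die J_j and a hint θ_j.

**Algorithm 2** C(z, r₁, …, r_k)

```
U ← U_1 ⊕ ... ⊕ U_k
using disjoint parts of U as coins:
    Y ← A(z, κ)
    Y′ ← A(z, κ)
    B ← a uniform element of {0, ..., 2^(G+1) − 1}
w ← (z, Y, Y′, J_1, ..., J_k)
if B < 2^G + g(w, θ_1, ..., θ_k) return Y, else return Y′
```

The circuit never computes Q, h or Φ. It is constructed in time poly(m,k).

*Step 5: exactness.* Fix a legal z and all seeds except r_j. In the private case the fixed seeds lie in the support. The string U is uniform and independent of (J_j, θ_j). Hence Y and Y′ are independent samples from 𝒜_{z,κ}.

Condition on Y = y and Y′ = y′. Averaging g over θ_j gives Φ(w), and averaging Φ(w) over J_j gives ρ. So the circuit returns its first sample with probability

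$$\frac12+\frac{\rho}{2^{G+1}}=\frac{1+h_z(y)-h_z(y')}{2}.$$

By symmetry, the two samples contribute equally to the probability of each output. By (4), the output is y with probability

$$\mathcal A_{z,\kappa}(y)\sum_{y'}\mathcal A_{z,\kappa}(y')\big(1+h_z(y)-h_z(y')\big)=\mathcal A_{z,\kappa}(y)\big(1+h_z(y)\big)=\mathcal D_z(y).$$

*Step 6: drawing a seed in the robust case.* Hints take expected polynomial time by Lemma 3.8. Since 2^a divides Q, the die satisfies ℙ[J ≥ i] = 2^{−i} for i ≤ a. Given J ≥ a, the variable J − a is a Q′-die.

So toss a fair coins. If a tail appears, let J be the number of heads before the first tail. Otherwise compute Q′, roll a Q′-die and add a. The second branch has probability 2^{−a} and expected cost O(2^a). ◀

**Proof of Theorem 3.5.** We verify the hypotheses of Theorem 3.4. Let t₀ = poly(m) bound the mixing time. After (κ+1)t₀ steps the chain is within total variation distance 2^{−κ−1} of stationarity [17, Section 4.5].

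Let 𝒜 run this many steps, rounding every bias down to a multiple of 2^{−κ′}. Choose κ′ = κ + O(log(mκ)) so that rounding adds at most 2^{−κ−1} to the distance. Rounding leaves the biases 0 and 1 unchanged, so it creates no new transitions. The output therefore lies in the state space, which is the support of the stationary distribution.

An entry of the transition matrix, exact or rounded, is a sum of 2^{poly(m)} products of biases. The state space is the set of states reachable from the start, which a matrix power determines. The stationary probabilities are ratios of determinants by Cramer's rule; for illegal z we print 0 if a denominator vanishes. The distribution 𝒜_{z,κ} is a row of a power of the rounded matrix. All these computations act on data of length 2^{poly(m)}·poly(κ), and so take space poly(m + log κ). ◀

▶ **Corollary 3.9.** *Uniform satisfying assignments of satisfiable DNF formulas of length m have a robust k-seed sampler of size poly(m,k), with seeds drawn in expected time poly(m,k).*

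**Proof.** One trial of the Karp–Luby sampler [14], as described in [2, Appendix A], uses rational biases and succeeds with probability at least 1/m. On success it returns a uniform satisfying assignment. Consider the chain that runs one trial, moves to the result on success, and otherwise stays put. Its stationary distribution is uniform and its mixing time is O(m). Apply Theorem 3.5. ◀

▶ Remark 3.10. Taking z to be a database of bounded size, Theorem 3.4 implements any differentially private mechanism that meets its hypotheses in fixed time, after the seeds are drawn. Neither ε nor the output distribution changes.

▶ Remark 3.11. The sampler of Theorem 3.4 remains statistically secure if the seed generation of every party is timed. A seed uses one of its two slow branches with probability at most 2^{1−m}, and the other executions can be padded to a fixed length. So, except with probability k·2^{1−m}, all the clocks show the same predetermined value.

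## 4 Future Work and Open Problems

One unobserved seed suffices to make a broad class of Markov chain samplers exact, of fixed duration and input hiding. The circuit we obtain is polynomial but much larger than the original sampler, and a seed occasionally takes exponential time.

▶ **Question 1.** *Can the circuit in Theorem 3.5 be made nearly as small as one that runs the chain for O(m) mixing times?*

Theorem 2.3 covers sampling without inputs. As in Corollary 2.9, it gives a necessary condition for functionalities with inputs, and algebraic probabilities are sufficient.

▶ **Question 2.** *Which randomized functionalities with inputs have perfectly private protocols when the duration is public?*

## A Missing Proofs

**Proof of Corollary 2.9.** Run a private protocol on independent uniform input bits, and let each party output its input, if it has one, together with the result y. This is a sampling protocol that is private against each single party, which is all that the proof of Lemma 2.5 uses.

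Give weight +1 to the outcomes (z₁,z₂,y) = (0,0,1) and (1,1,1), and weight −1 to (0,1,1) and (1,0,1). This vector is balanced and its cross ratio is e^{−2ε}. Hence e^ε is algebraic. By the Hermite–Lindemann theorem, this fails for every nonzero algebraic ε.

Conversely, suppose that e^ε is algebraic. Then so are all the probabilities of the mechanism. Use Lemma 2.7 to sample secretly a table of four independent results, one for each input pair. The parties then send their inputs, and the referee announces the matching entry. The views during the first stage are independent of the table, so the protocol is private. ◀

**Proof of Lemma 2.12.** *The least probability.* Fix x with pₓ > 0. In (1) we have a_j(v_j) ≥ ℙ[V_j = v_j]. So every v that is possible together with X₀ = x satisfies

$$p_x\ \ge\ \mathbb P[V=v,X_0=x]\ \ge\ 2^{-\tau}\prod_j\mathbb P[V_j=v_j].$$

Take logarithms and average over v conditioned on X₀ = x. By privacy, this conditioning does not change the distribution of any single V_j. Each V_j has 2τ bits, so, with H denoting Shannon entropy,

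$$\log p_x\ \ge\ -\tau-\sum_jH(V_j)\ \ge\ -(2k+1)\tau .$$

*The denominator.* Split the parties into two coalitions of size at most t. Let Cₓ be the matrix of the numbers c(v,x), with rows indexed by the transcripts of the first coalition and columns by those of the second.

The tapes of the first coalition determine a 0/1 vector α, marking the transcripts consistent with them. Define β in the same way for the second coalition. Let A and B be the finite supports of these random vectors. Then

$$\alpha^{\mathsf T}C_x\beta=\mathbb P[X_0=x\mid\alpha,\beta]$$

is a multiple of 2^{−τ} in [0,1]. Privacy against the two coalitions gives

$$\alpha^{\mathsf T}C_x\,\mathbb E\beta=p_x\quad(\alpha\in A),\qquad(\mathbb E\alpha)^{\mathsf T}C_x\,\beta=p_x\quad(\beta\in B). \tag{5}$$

Choose β₁, …, β_r ∈ B that span the affine hull of B, with r ≤ 2^{2kτ} + 1. Consider the following linear system in y₁, …, y_r:

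$$\sum_iy_i=1,\qquad\sum_i y_i\,2^\tau(\alpha-\alpha')^{\mathsf T}C_x\beta_i=0\quad\text{for all }x\text{ and all }\alpha,\alpha'\in A .$$

It is solvable, by the first half of (5), because 𝔼β lies in the affine hull of B. Its coefficients are integers of absolute value at most 2^τ. By Cramer's rule it has a rational solution y with a common denominator Δ ≤ (r2^τ)^r.

For this solution, the number ∑_i y_i αᵀCₓβ_i is the same for all α ∈ A. Averaging over α and using the second half of (5) shows that it equals pₓ. Therefore 2^τ Δ pₓ is an integer for every x. This gives q ≤ 2^τ(r2^τ)^r, and so log q ≤ 2^{O(kτ)}. ◀
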